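# Root-n estimation of integral transform candidate matrices when the predictor density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral transform method of Zeng and Zhu estimates the central mean and central subspaces through a candidate matrix. Their root-n limit theorem requires a trimming condition and at least $p+2$ derivatives of the density of the $p$ predictors. We construct a new estimate of the same matrix that needs neither a trimming condition nor a lower bound on the density. We assume Hölder smoothness $s>2$ of the density and $\beta>1$ of the regression function on $\mathbb R^p$, polynomial growth bounds, finite predictor moments of all orders, and a smooth transform that recovers the $q$-dimensional index space. For every fixed $p$, the estimate has the normal limit given by Zeng and Zhu whenever $s+2\beta>q+2$. Under the same conditions, the scaled sum of its trailing eigenvalues has a weighted chi-squared limit. For the Gaussian transform, the minimax exponent for estimating the matrix is $\min\{1/2,(s+\beta-1)/(s+q)\}$, and uniform root-n estimation is impossible if $s+2\beta<q+2$ or $s<2$.

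*Keywords:* Average derivative; Central subspace; Integral transform; Minimax rate; Sufficient dimension reduction.

## 1. Introduction

Let $Y\in\mathbb R$ be a response and $X\in\mathbb R^p$ a vector of continuous predictors. The generalized multiple index model [1,2] states that
$$Y\perp\!\!\!\perp X\mid B^\top X\tag{1}$$
for a $p\times q$ matrix $B$. The smallest column space for which (1) holds is the central subspace. Asking only that $E(Y\mid X)$ be a function of $B^\top X$ leads to the central mean subspace [3].

Zeng and Zhu [4], extending the average derivative method [5] and the Fourier method [6], defined candidate matrices whose columns span these subspaces. Their main result, Theorem 2 of [4], is the root-n asymptotic normality of a trimmed kernel estimate of the matrix. It asks for at least $p+2$ derivatives of the predictor density, however small $q$ is. It also asks that the trimmed region be negligible. We show in Section 2 that, for the Gaussian weights used in [4], no density meets this requirement together with the bandwidth conditions.

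Several other approaches are available. Forward regression and semiparametric methods [7–10] estimate the subspace at or near the root-n rate under regularity conditions on the design, but do not estimate the candidate matrix. The main result of [11] gives the root-n rate for a smoothed gradient matrix when the density is known. For average derivatives, the influence function was found in [12]. The doubly robust theorem of [13] assumes that the product of two mean squared errors is $o(n^{-1})$, and the efficiency theorem of [14] uses a Donsker-type condition. Double cross-fitting [15] and higher order influence functions [16] weaken such requirements for densities bounded away from zero. The closest work that permits small densities concerns entropy [17]. Its upper bound covers smoothness at most two, and its authors identify the negative parts of higher order kernels as an obstacle to going further.

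This article treats densities of Hölder smoothness $s>2$ with arbitrary zero sets, and regression functions of smoothness $\beta>1$. Under the moment, growth and rank conditions of Section 2, we obtain three results.

1. A new estimate has the limit law stated in [4] whenever $s+2\beta>q+2$. The estimate does not require $q$ to be known. For a link with Lipschitz derivative, as in [4], the requirement $s\ge p+2$ becomes $s>\max(2,q-2)$.
2. For the Gaussian transform, the estimate attains the minimax exponent for the matrix on both sides of this threshold. The inequalities $s>2$ and $s+2\beta>q+2$ are both necessary for uniform root-n estimation, apart from the cases of equality.
3. Above the threshold, the dimension statistic formed from the new estimate has a weighted chi-squared limit. Such a limit was conjectured in [4] for the kernel estimate.

We use the doubly robust formula of [12,13], and products of estimates from separate samples as in [15,16]. Refitting along the current index space comes from [7]. Separate treatment of low density regions and the moment matching lower bound follow [17,18]. The main additional tool is Lemma 3, which supplies polynomial reproducing kernels with small variance near a zero set of any shape.

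Section 2 introduces the candidate matrices and the assumptions. Section 3 constructs the estimate and states the main theorem. Section 4 gives lower bounds, Section 5 treats the choice of dimension, and Section 6 concludes. Proofs are in the Appendix.

## 2. Integral transform and candidate matrices

We regard the kernels of [4] as maps into real separable Hilbert spaces, writing $W(x)=W(x,\cdot)$ and $H(y)=H(y,\cdot)$. The choice $H(y)=y$ corresponds to the central mean subspace. Products of Hilbert space elements are tensor products, $|\cdot|$ is the norm, and $\mathbb K$ is the tensor product of the two spaces. For $a,a'\in\mathbb K^p$, let $[a,a']$ be the matrix with entries $\langle a_j,a_k'\rangle$.

Let $f$ be the density of $X$, and let $m(x)=E\{H(Y)\mid X=x\}$. The transform and the candidate matrix are
$$\xi=E\{W(X)\nabla m(X)\},\qquad M=[\xi,\xi].$$
Thus $M$ is the matrix $\mathcal M_{\rm ITC}$ of [4], or $\mathcal M_{\rm ITM}$ when $H(y)=y$. With $Z=(Y,X)$, put
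$$\psi=\nabla W+W\nabla f/f,\qquad \varphi(Z)=W(X)\nabla m(X)-\{H(Y)-m(X)\}\psi(X).$$
The limiting covariance in Theorems 2 and 3 of [4] is
$$\Sigma=\operatorname{cov}\{\operatorname{vec}([\xi,\varphi(Z)]+[\varphi(Z),\xi])\}.$$

The Hölder norm of order $a$ bounds the derivatives through order $\lceil a\rceil-1$, and the Hölder constant of exponent $a-\lceil a\rceil+1$ of the highest ones. Let $C_L^a$ consist of the functions on $\mathbb R^p$ whose norm on the centered ball of radius $r$ is at most $Lr^L$ for all $r\ge1$. Fix constants $L,L_1,L_2,\ldots$. For $1\le q\le p$, let $\mathcal P_q$ be the class of laws satisfying the following conditions.

**(A1)** $f\in C_L^s$, and $E|X|^k\le L_k$ for every $k$.

**(A2)** A version of $m$ belongs to $C_L^\beta$, and $E\{|H(Y)|^2\mid X=x\}\le L(1+|x|)^L$.

**(A3)** This version satisfies $m(x)=m(\Pi_{\mathcal S}x)$ for all $x$, where $\Pi_{\mathcal S}$ projects onto a $q$-dimensional subspace $\mathcal S$. The $q$th largest eigenvalue of $M$ is at least $1/L$.

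Condition (A3) makes $\mathcal S$ the column space of $M$. For nondegenerate kernels this is the central or central mean subspace [4, Lemmas 3 and 4]. The support of $f$ need not be convex or connected, and $f$ may have interior zeros. Finite mixtures of nonsingular normal densities satisfy (A1) for suitable constants.

**Lemma 1.** *Let $s>2$, $\beta>1$ and $W\in C_L^s$. Then $E|\varphi(Z)|^2$ is bounded over $\mathcal P_q$, and $\xi=E\varphi(Z)=-E\{H(Y)\psi(X)\}$.*

The estimate in [4] discards observations whose estimated density is below a level $b_n\to0$. Condition (b) of Theorem 2 there implies $nb_n^4\to\infty$, and condition (A7c) requires
$$E\{|H(Y)|^2;f(X)<b_n\}\;E\{|W(X)\nabla f(X)/f(X)|^2;f(X)<b_n\}=o(n^{-1/2}).\tag{2}$$

**Lemma 2.** *Suppose $|H(y)|$ and $|W(x)|$ are bounded away from zero, as they are for the Gaussian kernels of [4]. Let $f$ be continuous, and continuously differentiable where it is positive. If $b_n\to0$ and $nb_n^4\to\infty$, then (2) fails.*

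The region of small density therefore has to be estimated, and cannot simply be discarded.

## 3. Estimates of candidate matrices

Let $Z_1,\ldots,Z_n$ be an iid sample. Fix $s>2$, $\beta>1$ and $\epsilon>0$, and put
$$\theta=1-2/s,\qquad \eta=\min\{\epsilon/2,\theta/(2s+2p)\},\qquad K=\log^3n,\qquad N=\lfloor n/K\rfloor,$$
$$h=n^{-(1+\eta)/(s+q)},\qquad b=(Nh^q)^{-1}.$$
The dimension $q$ will be replaced by an estimate. Reserve $\lfloor n/\log n\rfloor$ observations. A *block* consists of $N$ unused reserved observations. A *Poisson block* consists of an independent Poisson($N$) number of them.

Let $\mathbb P$ be the polynomials in $q$ variables of degree at most $\ell=\lceil\max(s,\beta)\rceil$. The letter $C$ denotes constants that do not depend on $n$.

### 3.1. A preliminary score

Let $a_n=n^{-\eta/C_0}$, where $C_0$ is a sufficiently large constant depending on $p$ and $s$. From one block, compute a kernel density estimate $\tilde f$ with bandwidth $a_n^3$ and a smooth, nonnegative, compactly supported kernel. Set
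$$\tilde\psi=\nabla W+W\nabla\tilde f/(\tilde f+a_n).$$
Its error decreases only as a small power of $n$. We correct it along the current indices.

### 3.2. Correction along the indices

Fix a $p\times q$ matrix $B$ with orthonormal columns, and let $T=B^\top X$. For a function $a$ on $\mathbb R^p$, let $f_a(t)$ be the integral of $af$ over $\{x:B^\top x=t\}$. Then $f_1$ is the density of $T$, and
$$E(\psi-\tilde\psi\mid T=t)=D(t)/f_1(t),\qquad D=B\nabla f_W-f_{\tilde\psi}.\tag{3}$$
We estimate $D$ and $1/f_1$ from separate blocks.

Write $\square=[-2,2]^q$ and $\square_1=[-1,1]^q$. The *cells* are the cubes $Q=t_Q+h\square$, with $t_Q\in h\mathbb Z^q$. Let $\{\chi_Q\}$ be a smooth nonnegative partition of unity, with $\chi_Q$ supported in $t_Q+h\square_1$ and $|\nabla\chi_Q|\le C/h$. In the coordinate $z=(t-t_Q)/h$, a Poisson block forms a Poisson process on $\square$ with intensity
$$\nu(z)=f_1(t_Q+hz)/b.$$

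Use one Poisson block as a pilot. In each cell, let $\hat\pi$ maximize $\sum_i\log\pi(z_i)-\int_\square\pi$ over those $\pi\in\mathbb P$ that are at least one on $\square$ and have integer coefficients in $[-n,n]$. Put $\hat F=\max_\square\hat\pi$. Call the cell *rich* if $\hat F\ge K$, and *sparse* otherwise.

The *levels* of the cell are the powers of two with $K^2\le\tau<2\hat F$. Define
$$\zeta_\tau=(1-|\log_2(\hat\pi/\tau)|)_+,\qquad \sigma_\tau^2=\min(\hat F,\tau^2/K).$$

**Lemma 3.** *For each level, $\hat\pi$ determines a Lipschitz function $\kappa_\tau$ on $\square_1$ and kernels $k_\tau(z,\cdot)$ on $\square$ with the following properties.*

*(i) We have $0\le\kappa_\tau\le\zeta_\tau$, $\int_{\square_1}(\zeta_\tau-\kappa_\tau)\le CK/\tau$ and $|\nabla\kappa_\tau|^2\le C\hat F/\tau$. If $\tau^2\ge K\hat F$, then $\kappa_\tau=\zeta_\tau$.*

*(ii) If $\kappa_\tau(z)>0$, then $k=k_\tau(z,\cdot)$ satisfies*
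$$\int k\pi=\pi(z)\ \ (\pi\in\mathbb P),\qquad \int|k|\le C,\qquad \int k^2\hat\pi+K\sup k^2\le C\sigma_\tau^2.$$

Take $J=\lceil\log_2n\rceil$ further Poisson blocks. From the $j$th, form $U_j(z)=1-\sum_i k_\tau(z,z_i)/\hat\pi(z)$. A truncated geometric series then estimates $1/\nu$:
$$\hat\iota_\tau=\hat\pi^{-1}\sum_{j=0}^J U_1\cdots U_j.$$
Combine cells and levels by
$$\kappa=\sum_Q\chi_Q\sum_\tau\kappa_{Q,\tau},\qquad \hat I=b^{-1}\sum_Q\chi_Q\sum_\tau\kappa_{Q,\tau}\hat\iota_{Q,\tau}.$$

Let $\Gamma$ be a smooth kernel on $\square_1$ that reproduces $\mathbb P$, and let $\Gamma_h=h^{-q}\Gamma(\cdot/h)$. From one more Poisson block, compute
$$\hat D(t)=N^{-1}\sum_i\{W(X_i)B\nabla\Gamma_h(t-T_i)-\tilde\psi(X_i)\Gamma_h(t-T_i)\}.$$
The corrected score is
$$\hat\psi(x)=\tilde\psi(x)+W(x)B\nabla\kappa(t)+\hat I(t)\hat D(t),\qquad t=B^\top x.\tag{4}$$
The term in $\nabla\kappa$ accounts for the cutoff in the integration by parts.

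### 3.3. An estimate of the link

Take a new block with responses $y_i=H(Y_i)$. In a rich cell, let $S_Qy$ be the least squares polynomial in $\mathbb P$ fitted to the observations in $Q$.

Sparse cells may hold too few observations for this, so we pool them. Let $\Omega$ be their union, and let $\chi_0$ be the sum of their functions $\chi_Q$. Choose a compactly supported orthonormal wavelet basis with more than $\ell$ derivatives and vanishing moments [19]. Let $\Phi(t)$ list the basis functions of levels $1\le2^j\le1/h$ whose supports meet $\{|t|\le n\}$, including the scaling functions at level zero. Multiply those of level $j$ by $2^{-j\beta}$. Define $S_0y=\hat\gamma^\top\Phi$, where $\hat\gamma$ minimizes
$$N^{-1}\sum_{T_i\in\Omega}|y_i-\gamma^\top\Phi(T_i)|^2+\mu|\gamma|^2,\qquad \mu=K(N^{-1}+bh^{2\beta}).\tag{5}$$
Finally, set
$$\hat g=Sy=\sum_{Q\ {\rm rich}}\chi_QS_Qy+\chi_0S_0y,\qquad \hat m(x)=\hat g(B^\top x),$$
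$$\hat\varphi_B(Z)=W(X)\nabla\hat m(X)-\{H(Y)-\hat m(X)\}\hat\psi(X).\tag{6}$$

### 3.4. The estimate and its limit

The procedure has four steps.

1. Compute $\tilde\psi$. Let $\hat\xi_0$ be the average of $-H(Y)\tilde\psi(X)$ over a new block.
2. Let $\hat q$ count the eigenvalues of $[\hat\xi_0,\hat\xi_0]$ above $1/\log n$, and use $\hat q$ in place of $q$. Let $B_0$ contain the leading $\hat q$ eigenvectors.
3. For $k=1,\ldots,k_0$, construct $\hat\varphi_{B_{k-1}}$ from new blocks and average it over another block to obtain $\hat\xi_k$. Let $B_k$ contain the leading $\hat q$ eigenvectors of $[\hat\xi_k,\hat\xi_k]$.
4. Construct $\hat\varphi_{B_{k_0}}$ from new blocks. Let $\hat\xi$ be its average over all unreserved observations, and put $\hat M=[\hat\xi,\hat\xi]$.

Here $k_0$ is a sufficiently large constant depending only on $p,s,\beta,\epsilon$. The expected number of reserved observations used is $O(n/\log^2n)$. If the reserve runs out or a step is undefined, set $\hat\xi=0$.

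**Theorem 1.** *Let $s>2$, $\beta>1$ and $W\in C_L^s$, and put $\rho=(s+\beta-1)/(s+q)$. Uniformly over $\mathcal P_q$, we have $P(\hat q=q)\to1$ and*
$$\hat\xi=\frac1n\sum_{i=1}^n\varphi(Z_i)+o_P(n^{-1/2})+O_P(n^{-\rho+\epsilon}).\tag{7}$$
*In particular, $\hat M-M=O_P(n^{-1/2}+n^{-\rho+\epsilon})$. If*
$$s+2\beta>q+2\tag{8}$$
*and $\epsilon<\rho-1/2$, then under every law in $\mathcal P_q$,*
$$\sqrt n\,\operatorname{vec}(\hat M-M)\xrightarrow{\mathcal L}N(0,\Sigma).$$
*In that case, the projection onto the leading $\hat q$ eigenvectors of $\hat M$ is a root-n asymptotically normal estimate of $\Pi_{\mathcal S}$.*

Condition (8) is equivalent to $\rho>1/2$. Since $q$ has finitely many possible values, a single small $\epsilon$ serves every $q$ satisfying (8). For $\beta=2$ and $q\le4$, any $s>2$ suffices in any fixed dimension $p$.

**Remark 1.** The hypotheses are not literally nested with those of [4]. We require smoothness across the boundary of the support, polynomial growth bounds and all predictor moments. The conditions in [4] are stated through integrals of local moduli. Theorem 1 also concerns a different estimate from the one in [4].

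## 4. Necessity of the smoothness conditions

**Theorem 2.** *Let $W$ be the Gaussian kernel of [4], and let $H$ be the Gaussian kernel or $H(y)=y$. Let $s>0$, $\beta>1$ and $1\le q\le p$, and put*
$$\rho_*=\min\left\{\frac12,\ \frac{s+\beta-1}{s+q},\ \frac{s+\beta-1}{s+2\beta}\right\}.$$
*There is $L_0$ such that, if $L\ge L_0$ and $L_k\ge L_0^k$ for all $k$, then for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check M}\ \sup_{P\in\mathcal P_q}P\{|\check M-M|>n^{-\rho_*-\epsilon}\}\ge\tfrac12.$$
*The infimum is over all estimates, and the laws used in the proof satisfy (1).*

For $s>2$, the third term exceeds $1/2$. Theorems 1 and 2 then identify the minimax exponent as $\min(1/2,\rho)$. If $s<2$ or $s+2\beta<q+2$, then $\rho_*<1/2$, and no estimate of $M$ is uniformly root-n consistent.

The exponent $\rho$ comes from regions of small density. A cube of side $h$ on which $f_1$ has height $h^s$ contains about one observation when $nh^{s+q}=1$. The link can have undetected slope $h^{\beta-1}$ there, which changes $\xi$ by order $h^{s+\beta-1}$.

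## 5. Selection of dimensionality

Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_p$ be the eigenvalues of $\hat M$. To test the hypothesis $q=d$, Zeng and Zhu proposed the statistic $\hat\Lambda_d=n\sum_{j>d}\hat\lambda_j$.

Let $\Pi_\xi$ project $\mathbb K$ onto the span of $\xi_1,\ldots,\xi_p$. Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of the covariance operator of
$$\{(I-\Pi_{\mathcal S})\otimes(I-\Pi_\xi)\}\varphi(Z).\tag{9}$$
To estimate them, let $\hat B$ contain the leading $q$ eigenvectors of $\hat M$. Replace the two projections by those onto the columns of $\hat B$ and the components of $\hat B^\top\hat\xi$. Replace $\varphi$ by the summands of Step 4, and let $\hat w_k$ be the eigenvalues of the resulting sample covariance.

**Theorem 3.** *Assume the conditions for the normal limit in Theorem 1, with $q<p$. Then*
$$\hat\Lambda_q\xrightarrow{\mathcal L}\sum_{k\ge1}w_k\chi^2_{1,k},\qquad \sum_{k\ge1}|\hat w_k-w_k|\xrightarrow{P}0,$$
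*where the chi-squared variables are independent. For $d<q$, $\hat\Lambda_d\to\infty$ in probability.*

If $w_1>0$, critical values computed from the $\hat w_k$ therefore give a test with the nominal asymptotic level.

## 6. Conclusion

Under (A1)–(A3), with $s>2$ and $\beta>1$, the smoothness needed for root-n estimation of the candidate matrix is governed by the number of indices. No separate condition on the zero set of the density is needed.

We have not settled the cases $s=2$ and $s+2\beta=q+2$, or the logarithmic factors in the slower rates. The lower bounds concern the matrix, and the subspace alone may be easier to estimate. The construction uses the values of $s$ and $\beta$ and is intended to establish attainability. Its finite sample performance has not been studied.

## Appendix

We write $Pu=\int u\,dP$, and $\|u\|$ for the $L^2(P)$ norm. Functions of $t$ are evaluated at $T$. Equivalence of norms on polynomials of bounded degree is used repeatedly.

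### A.1. Proofs of Lemmas 1–3

Part (a) of the next lemma is a local form of Glaeser's inequality [20]. Variation bounds related to (b) appear in [21].

**Lemma 4.** *Let $u\ge0$ on $[-2,2]^k$ have supremum $F$ and highest order Hölder seminorm at most $a>0$, for some order $s>2$.*

*(a) On $[-3/2,3/2]^k$, $|\nabla u|^2\le C(F+a)u$.*

*(b) $\int|\nabla u|/(u+a)\le C\log(2+F/a)$.*

*(c) If $\inf u\le F/2$ and $F/a$ is sufficiently large, then $\int|\nabla u|\ge F/C$.*

*Proof.* Add a constant to the Taylor polynomial of $u$ to obtain $\pi$ with $u+a\le\pi\le u+Ca$. The first two derivatives of $u-\pi$ are bounded by $Ca$, so $|\nabla^2u|\le C(F+a)$.

A step of length $\delta\le1/2$ against the gradient gives
$$0\le u-\delta|\nabla u|+C(F+a)\delta^2.$$
Taking $\delta=\frac12\{u/(F+a)\}^{1/2}$ proves (a) where $u>0$. At a zero the gradient vanishes.

The integrand in (b) is at most $C(1+|\nabla\log\pi|)$. On each line parallel to an axis, $\log\pi$ has a bounded number of monotone pieces, and its oscillation is at most $\log(C+F/a)$. This proves (b).

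In (c), $\pi$ has oscillation at least $F/2-Ca$. Oscillation and $\int|\nabla\pi|$ are equivalent seminorms on polynomials. □

The same argument gives $|\nabla\hat\pi|^2\le C\hat F\hat\pi$ on the smaller cube.

**Proof of Lemma 1.** Let $r=2+|x|$. Near $x$, the Lipschitz constant of $f$ is at most $Cr^L$, and the mass of a unit ball is $O(r^{-k})$ for every $k$. Hence $f(x)=O(r^{-k})$ for every $k$. Lemma 4(a), rescaled to a cube of side $4r^{-k/s}$, gives
$$|\nabla f|^2/f\le C_kr^{L-k\theta}\quad\text{where }f>0.$$
As $k$ is arbitrary, (A2) gives the moment bound. Also $\nabla f=0$ on $\{f=0\}$. Thus, for locally Lipschitz $u$ with $u$ and $\nabla u$ of polynomial growth,
$$P(W\nabla u+u\psi)=\int\nabla(uWf)=0.\tag{A.1}$$
Take $u=m$. □

**Proof of Lemma 2.** By the Cauchy–Schwarz inequality, the left side of (2) is at least
$$C^{-1}\Big(\int_{0<f<b_n}|\nabla f|\Big)^2.$$
Choose a cube on which $f$ is bounded away from zero. On almost every line through this cube parallel to the first axis, $f$ is integrable and so has infimum zero. For large $n$, its variation over $\{0<f<b_n\}$ on that line is at least $b_n$. The left side of (2) is therefore at least $b_n^2/C$, whereas $\sqrt n\,b_n^2\to\infty$. □

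**Proof of Lemma 3.** The bound on $\nabla\hat\pi$ gives $|\nabla\zeta_\tau|^2\le C\hat F/\tau$. If $\tau^2\ge K\hat F$, take $\kappa_\tau=\zeta_\tau$ and the reproducing kernel of $\mathbb P$ in $L^2(\square)$. This kernel is bounded, so (i) and (ii) hold.

Suppose $\tau^2<K\hat F$. We may assume that $\zeta_\tau$ is not identically zero on $\square_1$. Put
$$G=\{z\in\square:\hat\pi(z)\le8\tau\},\qquad v=K/\tau,\qquad r=c_1(\tau/\hat F)^{1/2}.$$
For a small constant $c_1$, the bound on $\nabla\hat\pi$ shows that $G$ contains the ball of radius $r$ about every $z\in\square_1$ with $\zeta_\tau(z)>0$.

Let $\mathcal K$ consist of the functions $k$ on $G$ with $\int|k|\le1$ and $|k|\le1/v$. Give $\mathbb P$ the norm $\sup_{k\in\mathcal K}\int k\pi$. The set $\mathcal K$ is symmetric, convex and weakly compact in $L^2$, so it represents exactly the dual unit ball.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\pi_1,\ldots,\pi_{n_\ell}$ be such a basis, with coordinate functionals represented by $k_1,\ldots,k_{n_\ell}\in\mathcal K$.

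Put $E_i=\{z\in G:|\pi_i(z)|>1\}$. Its volume is less than $v$. Otherwise, $\operatorname{sign}(\pi_i)/v$ on a subset of volume $v$ would show that $\pi_i$ has norm greater than one. Hence $1_{E_i}\operatorname{sign}(\pi_i)/v\in\mathcal K$, and
$$\int_{E_i}|\pi_i|\le v.\tag{A.2}$$

Let $A(z)$ be the average of $\sum_i|\pi_i|$ over the ball of radius $r$ about $z$. Norm equivalence gives
$$\sum_i|\pi_i(z)|\le CA(z),\qquad |\nabla A|\le CA/r.$$
Define
$$\kappa_\tau=\zeta_\tau\min\{1,(n_\ell+1-A)_+\},\qquad k_\tau(z,\cdot)=\sum_i\pi_i(z)k_i.$$
The gradient bound in (i) follows. Moreover, $\zeta_\tau-\kappa_\tau\le\zeta_\tau(A-n_\ell)_+$, which is at most the ball average of $\sum_i|\pi_i|1_{E_i}$. By (A.2), its integral is at most $n_\ell v$.

Where $\kappa_\tau>0$, we have $\sum_i|\pi_i(z)|\le C$. The kernel then reproduces $\mathbb P$, has $L^1$ norm at most $C$, and is bounded by $C\tau/K$. It is supported on $G$, which gives (ii). □

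### A.2. Preliminary bounds

Write $a\lesssim a'$ if $a\le n^{o(1)}a'$, where the $o(1)$ is deterministic and uniform in the law and in $B$. The letter $c$ denotes a positive constant depending only on $p,s,\beta,\epsilon$, which may be decreased finitely many times. The choices in Section 3 give
$$n^\eta\le h^{-\theta/2}\le h^{-1},\qquad n^\eta h^s\le b\lesssim n^\eta h^s,\qquad b/h^2\lesssim h^{\theta/2},\qquad h^{-2}\le n^{7/9}.\tag{A.3}$$

By (A1), there is $R=n^{o(1)}$, tending to infinity, with $P(|X|>R)\le n^{-4}$. Multiply $f$ by a smooth cutoff equal to one on $|x|\le R$ and zero on $|x|\ge2R$, and renormalize. This changes the law of the sample by $O(n^{-3})$ in total variation and changes $\xi$ by $O(n^{-2})$. It leaves $\varphi$ unchanged for $|x|<R$. We may therefore work under the modified law.

All relevant supports now have volume $\lesssim1$, and the Hölder norms of $f,f_1,f_W$ are $\lesssim1$. So are those of $m$ and $W$ on balls of radius $O(R)$. For $u=f$ or $u=f_1$, apply Lemma 4(a) on unit cubes and Lemma 4(b) on cubes of side $4a^{1/s}$. This gives
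$$|\nabla u|^2\lesssim u,\qquad \int_{u\le a}|\nabla u|\lesssim a^{1-1/s}\log(2/a)\quad(0<a\le1).\tag{A.4}$$
In particular, $\|\psi\|\lesssim1$.

**Lemma 5.** *The $C^{s-1}$ norm of $\tilde\psi$ on $|x|\le3R$ is $\lesssim n^\eta$. With probability tending to one, $\|\tilde\psi-\psi\|\le n^{-c}$.*

*Proof.* Each derivative of $\tilde f$ is bounded by a fixed power of $1/a_n$. This gives the first statement for large $C_0$.

For large $C_0$, the pointwise mean squared errors of $\tilde f$ and $\nabla\tilde f$ are
$$\lesssim a_n^6+N^{-1}a_n^{-3(p+2)}\lesssim a_n^6.$$
Thus $\nabla\tilde f/(\tilde f+a_n)$ estimates $\nabla f/(f+a_n)$ with mean squared error $\lesssim a_n^2$.

Summing (A.4) over dyadic ranges of $f$ gives $\int_{f\le a}|\nabla f|^2/f\lesssim a^{\theta/2}\log(2/a)$. Splitting at $f=\sqrt{a_n}$, we obtain
$$\int\frac{|\nabla f|^2}{f}\frac{a_n^2}{(f+a_n)^2}\lesssim a_n^{\theta/4}.$$
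Markov's inequality finishes the proof. □

### A.3. A generic theorem

Fix $B$, which need not span $\mathcal S$, and put $\Delta=|BB^\top-\Pi_{\mathcal S}|$ in operator norm. In this section, $E$ denotes expectation conditional on the block for $\tilde\psi$, the pilot block and the predictors in the regression block. Under this conditioning, $\hat\psi$ and $\hat g$ are independent.

**Theorem 4.** *On an event whose probability tends to one uniformly in $B$ and the law,*
$$E|P(\hat\varphi_B-\varphi)|^2\lesssim b^2h^{2\beta-2}+n^{-2c}(n^{-1}+\Delta^2),\tag{A.5}$$
$$E\|\hat\varphi_B-\varphi\|^2\lesssim n^{-2c}(1+n\Delta^2).\tag{A.6}$$

#### A.3.1. Three lemmas

Let $\bar f(t)=\sup\{f_1(t'):|t'-t|_\infty\le4h\}$.

**Lemma 6.** *The following statements hold on an event determined by the pilot, whose probability tends to one.*

*(i) In rich cells, $\hat F$, $\sup\nu$ and $\int\nu$ are comparable up to constants. On $\Omega$, we have $f_1\le CKb$ and $\kappa=\hat I=0$. Wherever $\kappa>0$, we have $f_1\ge b$.*

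*(ii) $|f_1E\hat I-\kappa|\le C\kappa b/f_1$ and $\operatorname{sd}(f_1\hat I)\le C\kappa\min\{1,(b\bar f)^{1/2}/f_1\}$.*

*(iii) $\int(1-\kappa)f_1\lesssim b$.*

*(iv) $\int\{|\nabla\kappa|^2f_1+\kappa^2b\bar f/(h^2f_1)\}\lesssim h^{\theta/2}$.*

*Proof.* By (A.3), for large $n$ the highest order Hölder seminorm of $\nu$ is at most one, and $\sup\nu\le n^{1-c}$. Rounding its Taylor coefficients and adding a constant gives an admissible polynomial $\pi^*$ with $\nu+1\le\pi^*\le\nu+C$.

We use the usual square root likelihood argument [22]. The probability that a given admissible $\pi$ has likelihood at least that of $\pi^*$ is at most
$$\exp\left\{\int\nu\big(\sqrt{\pi/\pi^*}-1\big)-\tfrac12\int(\pi-\pi^*)\right\}\le\exp\left\{C-\tfrac12\int\big(\sqrt\pi-\sqrt{\pi^*}\big)^2\right\}.$$
There are polynomially many candidates and polynomially many cells meeting the support. In all other cells, $\hat\pi=1$ and we take $\pi^*=1$. Hence, with probability tending to one, every cell satisfies
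$$\int_\square\big(\sqrt{\hat\pi}-\sqrt{\pi^*}\big)^2\le\log^2n.\tag{A.7}$$
The integral and the maximum of a nonnegative polynomial are comparable. This proves the statement on rich cells and the bound on $f_1$ in (i).

Suppose $\kappa_\tau(z)>0$. We have
$$\nu\le\pi^*\le2\hat\pi+2\big(\sqrt{\hat\pi}-\sqrt{\pi^*}\big)^2,\tag{A.8}$$
so Lemma 3 gives $\int k^2(\hat\pi+\pi^*)\le C\sigma_\tau^2$. By reproduction and the Cauchy–Schwarz inequality,
$$|\hat\pi(z)-\pi^*(z)|\le C\sigma_\tau\log n=o(\tau).$$
Thus $\nu(z)=\hat\pi(z)\{1+o(1)\}\ge K^2/3$, which completes (i).

The sum defining $U_j$ has mean $\bar\nu=\nu(z)+O(1)$ and variance at most $C\sigma_\tau^2$. Hence $EU_j^2\le1/4$ for large $n$. Independence gives
$$E\hat\iota_\tau=\frac{1-(EU_1)^{J+1}}{\bar\nu},\qquad \operatorname{var}(U_1\cdots U_j)\le j4^{1-j}\operatorname{var}(U_1).$$
It follows that $|\nu E\hat\iota_\tau-1|\le C/\nu$ and $\operatorname{sd}(\nu\hat\iota_\tau)\le C\sigma_\tau/\nu$. Summing with weights $\chi_Q\kappa_{Q,\tau}$ proves (ii).

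The functions $\zeta_\tau$ sum to one where $\hat\pi\ge2K^2$, and there are $O(\log n)$ levels. Lemma 3(i), (A.7) and (A.8) therefore give
$$\int_{\square_1}\Big(1-\sum_\tau\kappa_\tau\Big)\nu\le CK^2.$$
Each cell contributes at most $CK^2/N$ to (iii), and $\lesssim h^{-q}$ cells contribute. This proves (iii).

At most two levels of a cell are active at any point. By Lemma 3(i), the integrand in (iv) is at most $C\bar f/h^2$. Let $Q^+=t_Q+[-6h,6h]^q$ and $F_Q=\sup_{Q^+}f_1$. We bound the integral over $t_Q+h\square_1$ in three cases.

- If $F_Q\le K^3b$, the total contribution is $\lesssim b/h^2$.
- Suppose $F_Q>K^3b$ and $\inf_{Q^+}f_1\ge F_Q/2$. In every cell contained in $Q^+$, (A.7) and norm equivalence give $\sup|\hat\pi-\pi^*|\le C\hat F^{1/2}\log n$. All active levels are thus comparable to $\hat F$ and satisfy $\tau^2\ge K\hat F$. Hence $\kappa=1$ on $t_Q+h\square_1$, and the total contribution is again $\lesssim b/h^2$.
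- In the remaining case, the Lipschitz bound on $\sqrt{f_1}$ from (A.4) implies $F_Q\lesssim h^2$. Lemma 4(c) gives $F_Qh^{q-1}\le C\int_{Q^+}|\nabla f_1|$. By bounded overlap and (A.4), these cubes contribute at most
$$C\sum_QF_Qh^{q-2}\lesssim h^{-1}\int_{f_1\le n^{o(1)}h^2}|\nabla f_1|\lesssim h^\theta.$$

Now (A.3) proves (iv). □

**Lemma 7.** *On the events of Lemmas 5 and 6, $E\|\hat\psi-\psi\|^2\lesssim n^{-2c}$. For every Lipschitz function $e(t)$ that is fixed under the conditioning and satisfies $|e|+h|\nabla e|\le1$,*
$$E|P\{e(\hat\psi-\psi)\}|^2\lesssim h^{-2}(b^2+N^{-1}).\tag{A.9}$$
*Moreover, $\hat\psi=\tilde\psi$ almost everywhere on $\{B^\top x\in\Omega\}$, and*
$$\int_{\chi_0>0}|D|^2/f_1\lesssim b/h^2.\tag{A.10}$$

*Proof.* We have $|f_W|\lesssim f_1$ and $|f_{\tilde\psi}|\lesssim f_1/h$. For a unit vector $v$ and a sufficiently large $A\lesssim1$, the function $f_1+\langle f_W,v\rangle/A$ lies between $f_1/2$ and $3f_1/2$. Lemma 4(a), applied to this function and to $f_1$, gives $|\nabla f_W|^2\lesssim bf_1/h^2$ where $\chi_0>0$. This proves (A.10). The identity $\hat\psi=\tilde\psi$ follows from Lemma 6(i).

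On a cell, the Taylor polynomial of $f_W$ takes values in a space of bounded dimension. The component of $\nabla f_W$ orthogonal to that space is $O(b/h)$. Apply Lemma 4(b) as above, with $v$ ranging over an orthonormal basis of that space. We obtain
$$\int_Q\frac{|D|}{f_1+b}\lesssim h^{q-1}.\tag{A.11}$$

Since $E\hat D=\Gamma_h*D$, Taylor's formula and the Poisson variance formula give
$$|E\hat D-D|\lesssim n^\eta h^{s-1}\le b/h,\qquad E|\hat D-E\hat D|^2\lesssim b\bar f/h^2.\tag{A.12}$$
By (3) and Jensen's inequality, $\int|D|^2/f_1\le\|\tilde\psi-\psi\|^2$. Independence of $\hat I$ and $\hat D$, together with Lemma 6(ii) and (iv), yields
$$E\|\hat\psi-\tilde\psi\|^2\lesssim\|\tilde\psi-\psi\|^2+h^{\theta/2}.$$
This proves the first assertion.

Next, (3), (4) and integration by parts give
$$P\{e(\hat\psi-\psi)\}=\int(1-\kappa)(f_WB\nabla e+f_{\tilde\psi}e)+\int e(f_1\hat I\hat D-\kappa D).\tag{A.13}$$
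The first integral is nonrandom, and is $\lesssim b/h$ by Lemma 6(iii). Lemma 6(ii) and (A.12) give
$$|E(f_1\hat I\hat D)-\kappa D|\lesssim b\left\{h^{-1}+\frac{|D|}{f_1+b}\right\},$$
$$\operatorname{sd}(f_1\hat I\hat D)\lesssim(b\bar f)^{1/2}\left\{h^{-1}+\frac{|D|}{f_1+b}\right\}.$$
By (A.11), the mean of the second integral in (A.13) is $\lesssim b/h$.

Split that integral over a grid of side $h$. Since $\bar f\lesssim1$, Minkowski's inequality and (A.11) bound the standard deviation of each piece by $\lesssim b^{1/2}h^{q-1}$. Pieces more than $Ch$ apart use disjoint regions of the Poisson blocks and are independent. The total variance is thus
$$\lesssim h^{-q}bh^{2q-2}=(Nh^2)^{-1},$$
which proves (A.9). □

Let $g(t)=m(Bt)$ for $|t|\le3R$, smoothly cut off so that it vanishes for $|t|\ge4R$. On the support of $X$,
$$H(Y)=g(T)+d(X)+\varepsilon,\qquad d(x)=m(\Pi_{\mathcal S}x)-m(BB^\top x),\qquad \varepsilon=H(Y)-m(X).$$
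With $\beta'=\min(1,\beta-1)$, conditions (A2) and (A3) give
$$|d|\lesssim\Delta,\qquad |\nabla d|\lesssim\Delta^{\beta'},\qquad E(|\varepsilon|^2\mid X)\lesssim1.\tag{A.14}$$

**Lemma 8.** *With probability tending to one, the predictors in the regression block have the following properties.*

*(i) $\|Sy\|^2\le CN^{-1}\sum_i|y_i|^2$ for every response vector $y$.*

*(ii) In a rich cell, $S_Q$ uses at most $C\hat F$ observations. On $Q$, its weights are bounded by $C/\hat F$ and their gradients by $C/(h\hat F)$.*

*(iii) We have*
$$\|1_\Omega(S_0g-g)\|^2\lesssim\mu,\qquad \|1_\Omega\nabla(S_0g-g)\|^2\lesssim b,$$
$$\|1_\Omega S_0d\|^2\lesssim b\Delta^2,\qquad \|1_\Omega\nabla S_0d\|^2\lesssim Nb^2\Delta^2.$$
*At every point, $E(|S_0\varepsilon|^2+h^2|\nabla S_0\varepsilon|^2)\lesssim1$.*

*Proof.* We use the matrix Chernoff bound [23, Theorem 1.1]. Suppose independent nonnegative definite $k\times k$ matrices have norms at most $r$ and means summing to $I$. Then their sum dominates $I/2$, except with probability at most $k\exp\{-1/(8r)\}$.

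Compactness of the normalized nonnegative polynomials shows that, in a rich cell,
$$\int\pi^2\nu\ge C^{-1}\hat F\sup_\square\pi^2\qquad(\pi\in\mathbb P).$$
Here we used $|\nu-\pi^*|\le C$. Since $\hat F\ge K$, the matrix and scalar Chernoff bounds show that all empirical Gram matrices have this lower bound, and that all counts are at most $C\hat F$. This proves (ii). It also gives
$$\sup_Q|S_Qy|^2\le C\hat F^{-1}\sum_{T_i\in Q}|y_i|^2,\qquad P(T\in Q)\le C\hat F/N.\tag{A.15}$$

The vector $\Phi$ has polynomially many entries, and
$$|\Phi|^2+h^2|\nabla\Phi|^2\le C(1+h^{2\beta-q})\log n\le CN\mu/\log^2n.\tag{A.16}$$
Apply the matrix bound to the matrices $N^{-1}\{1_\Omega(T_i)\Phi(T_i)\Phi(T_i)^\top+\mu I\}$, standardized by the sum of their means. With probability tending to one, for all $\gamma$,
$$\|1_\Omega\gamma^\top\Phi\|^2+\mu|\gamma|^2\le2\left\{N^{-1}\sum_{T_i\in\Omega}|\gamma^\top\Phi(T_i)|^2+\mu|\gamma|^2\right\}.\tag{A.17}$$
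This holds for Hilbert-valued coefficients by summing over coordinates. Comparison with $\gamma=0$ in (5) gives
$$\|1_\Omega S_0y\|^2+\mu|\hat\gamma|^2\le CN^{-1}\sum_{T_i\in\Omega}|y_i|^2.\tag{A.18}$$
Now (A.15), (A.18) and bounded overlap prove (i).

By Lemma 6(i) and Markov's inequality, we may assume that the proportion of the block in $\Omega$ is $\lesssim b$. Since $\beta>1$, summation over wavelet levels gives $\int|\nabla(\gamma^\top\Phi)|^2\le C|\gamma|^2$. Hence
$$\|1_\Omega\nabla(\gamma^\top\Phi)\|^2\lesssim b|\gamma|^2.\tag{A.19}$$
The bounds for $d$ follow from (A.18), (A.19) and $\mu\ge1/N$.

At level $j$, the function $g$ has $\lesssim2^{jq}$ nonzero wavelet coefficients, each $\lesssim2^{-j(\beta+q/2)}$. Truncating its expansion gives $\gamma_0$ with
$$|\gamma_0|\lesssim1,\qquad \sup|g-\gamma_0^\top\Phi|\lesssim h^\beta.$$
For responses $g(T_i)$, the minimum in (5) is consequently $\lesssim bh^{2\beta}+\mu\lesssim\mu$. In particular, $|\hat\gamma|\lesssim1$. Applying (A.17) to $\hat\gamma-\gamma_0$ and (A.19) to $\hat\gamma$ gives the bounds for $g$.

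Finally, the variance of $S_0\varepsilon(t)$ is $\lesssim|\Phi(t)|^2/(N\mu)$. The same bound holds for its gradient with $\nabla\Phi$ in place of $\Phi$. Use (A.16). □

#### A.3.2. Proof of Theorem 4

Work on the events of Lemmas 5, 6 and 8. From (6),
$$\hat\varphi_B-\varphi=W\nabla(\hat m-m)+(\hat m-m)\hat\psi-\varepsilon(\hat\psi-\psi).\tag{A.20}$$

*Bias.* By (A.1),
$$P(\hat\varphi_B-\varphi)=P\{(\hat m-m)(\hat\psi-\psi)\}.$$
Write $\hat m-m=e_1+e_0+S\varepsilon+(Sd-d)$, where
$$e_1=\sum_{Q\ {\rm rich}}\chi_Q(S_Qg-g),\qquad e_0=\chi_0(S_0g-g).$$

Polynomial reproduction and Lemma 8(ii) give $|e_1|+h|\nabla e_1|\lesssim h^\beta$. By (A.9), the contribution of $e_1$ has second moment $\lesssim h^{2\beta-2}(b^2+N^{-1})$.

The contribution of $e_0$ equals $-\int e_0D$. By the Cauchy–Schwarz inequality, Lemma 8(iii) and (A.10), its square is
$$\lesssim\mu b/h^2\lesssim b^2h^{2\beta-2}+N^{-1}b/h^2.$$

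The contribution of $S\varepsilon$ has the form $\sum_i\varepsilon_iv_i$, with the $v_i$ independent of the errors. The adjoint of the bound in Lemma 8(i) gives
$$\sum_i|v_i|^2\le CN^{-1}\|\hat\psi-\psi\|^2.$$
Its second moment is therefore $\lesssim n^{-1-2c}$.

Lastly, $\|Sd-d\|\lesssim\Delta$, so its contribution has second moment $\lesssim n^{-2c}\Delta^2$. These four bounds and (A.3) prove (A.5).

*Variance.* Let $r_1=\sum_{Q\ {\rm rich}}\chi_Q(S_Qy-g)$. Lemma 8(ii) gives, pointwise,
$$E(|r_1|^2+h^2|\nabla r_1|^2)\lesssim h^{2\beta}+\Delta^2+\min(1,b/f_1).\tag{A.21}$$
Integrating, and using Lemma 8(iii) with $\mu\lesssim b$ on the sparse cells, we obtain
$$E\{h^{-2}\|\hat g-g\|^2+\|\nabla(\hat g-g)\|^2\}\lesssim h^{2\beta-2}+b/h^2+\Delta^2(h^{-2}+Nb^2).\tag{A.22}$$

We have $|\tilde\psi|\lesssim1/h$, and $\hat\psi=\tilde\psi$ on the sparse cells. Thus (A.14) and (A.20) give
$$|\hat\varphi_B-\varphi|\lesssim|\nabla(\hat g-g)|+h^{-1}|\hat g-g|+|r_1||\hat\psi-\tilde\psi|+\Delta^{\beta'}+\Delta|\hat\psi|+|\varepsilon||\hat\psi-\psi|.$$
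By (A.21), $E|r_1|^2\lesssim1$ pointwise, and $r_1$ is conditionally independent of $\hat\psi$. Lemma 7 therefore controls the terms involving $\hat\psi$. Splitting at $\Delta=n^{-1/4}$ gives
$$\Delta^{2\beta'}\le n^{-\beta'/2}+n^{1/2}\Delta^2.$$
Together with (A.22) and (A.3), this proves (A.6). □

### A.4. Proofs of Theorems 1–3

**Proof of Theorem 1.** Lemmas 1 and 5 give $\hat\xi_0-\xi=O_P(n^{-c})$. Condition (A3) then gives $P(\hat q=q)\to1$. The reserve suffices with probability tending to one.

Each round uses fresh observations, so Theorem 4 applies conditionally on the current matrix $B$. Also, $bh^{\beta-1}\lesssim n^{\eta-\rho}$. For an evaluation sample of size $n'\ge N$, Chebyshev's inequality gives, after decreasing $c$,
$$\frac1{n'}\sum_i\{\hat\varphi_B(Z_i)-\varphi(Z_i)\}=O_P\{n^{2\eta-\rho}+n^{-c}(n^{-1/2}+\Delta)\}.\tag{A.23}$$

Put $\Delta_k=|B_kB_k^\top-\Pi_{\mathcal S}|$. The eigenvalue gap in (A3) and the Davis–Kahan inequality give $\Delta_k\le C|\hat\xi_k-\xi|$. Hence
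$$\Delta_k=O_P(r_n+n^{-c}\Delta_{k-1}),\qquad r_n=n^{2\eta-\rho}+n^{-1/2+o(1)}.$$
Since $\Delta_0\le1$, any fixed $k_0\ge1/c$ gives $\Delta_{k_0}=O_P(r_n)$. In Step 4, the right side of (A.23) is therefore $O_P(n^{\epsilon-\rho})+o_P(n^{-1/2})$.

Return now to the original law. The reserve has size $o(n)$. By Lemma 1, the average of $\varphi$ over the unreserved sample differs from its full sample average by $o_P(n^{-1/2})$. This proves (7), and every bound used is uniform over $\mathcal P_q$.

When $\epsilon<\rho-1/2$, the central limit theorem in a separable Hilbert space applies to $\hat\xi$. The normal limit for $\hat M$ follows from
$$\hat M-M=[\xi,\hat\xi-\xi]+[\hat\xi-\xi,\xi]+[\hat\xi-\xi,\hat\xi-\xi].$$
The leading spectral projection is differentiable at $M$, so the delta method gives the last assertion. □

**Proof of Theorem 2.** Write $X=(T,X')$, where $T\in\mathbb R^q$ and $X'$ is independent of $T$ with a fixed smooth, compactly supported density. Choose two normal laws $G_0,G_1$ with $\delta=\int H\,d(G_1-G_0)\ne0$. Given $X$, draw $Y$ from $G_1$ with probability $g(T)$, and from $G_0$ otherwise. We may reveal the mixture label, since this can only help an estimate.

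Let $f_0$ be a smooth density supported in $(1,2)^q$, and put $U=[-1,0]^q$. Choose a smooth $g_0$, constant outside a compact set and with values in $[1/4,3/4]$, such that
$$g_0=\tfrac12\ \text{on }U,\qquad g_0=\tfrac12+|t|^2/(32q)\ \text{on }[1,2]^q.$$
Gaussian convolution is injective, so the corresponding transform $\xi^0$ has a candidate matrix of rank $q$.

Divide $U$ into $h^{-q}$ cubes, where $1/h$ is an integer, with local coordinates $z\in[0,1]^q$. Choose smooth functions $u_0,u_1,r$, compactly supported in $(0,1)^q$, such that
$$|u_1|\le u_0,\qquad \int u_1=0,\qquad r\ge0,\qquad r\not\equiv0,$$
and such that $u_0=1$ and $u_1=z_1$ near the support of $r$. On a cube with parameter $\omega\in[0,1/2]$, set
$$f_T=h^s(u_0+\omega u_1),\qquad g=\frac12+\frac{h^\beta r}{1+\omega z_1}.$$
Outside $U$, set $f_T=\alpha_hf_0$ and $g=g_0$, where $\alpha_h=1-h^s\int u_0$. For small $h$, all these laws belong to $\mathcal P_q$ if $L_0$ is large enough.

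Integration by parts gives
$$\Psi(\omega):=\int(1+\omega z_1)\,\partial_1\frac{r}{1+\omega z_1}\,dz=-\omega\int\frac{r}{1+\omega z_1}\,dz.$$
Put $\bar W(t)=EW(t,X')$. The first component of the transform is
$$\xi_1=\alpha_h\xi_1^0+h^{s+\beta-1}\delta\left\{h^q\sum_Q\Psi(\omega_Q)\bar W(t_Q)+O(h)\right\}.$$
If the $\omega_Q$ are iid with law $\varpi$, the law of large numbers gives
$$M_{11}=\alpha_h^2|\xi_1^0|^2+2h^{s+\beta-1}\left\{A\int\Psi\,d\varpi+o_P(1)\right\},\qquad A=\Big\langle\xi_1^0,\delta\int_U\bar W\Big\rangle.\tag{A.24}$$
Here $A>0$, because $\partial_1g_0>0$ on the support of $f_0$ and Gaussian kernels have positive inner products.

Fix a small $\eta'>0$ and an integer $k>1/\eta'$. The analytic function $\Psi$ has nonzero derivatives of every positive order at zero, so it is not a polynomial. By the Hahn–Banach theorem, two probability measures on $[0,1/2]$ have the same first $k$ moments and different integrals of $\Psi$. Use them as the two choices of $\varpi$, with $h\asymp n^{-(1+\eta')/(s+q)}$.

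The probability of each cube is $h^{s+q}\int u_0$, regardless of $\omega$. Within a cube, the joint density of $T$ and the label is affine in $\omega$, since
$$f_Tg=\tfrac12h^s(u_0+\omega u_1)+h^{s+\beta}r.$$
The two mixture distributions of the sample therefore agree on the event that no cube contains more than $k$ observations. The complement has probability at most
$$h^{-q}(Cn^{-\eta'})^{k+1}\to0.$$
Their total variation distance tends to zero, while (A.24) separates their values of $M_{11}$ by order $h^{s+\beta-1}$. An estimate with error of smaller order would distinguish the mixtures. Since $\eta'$ is arbitrary, this proves the bound with exponent $(s+\beta-1)/(s+q)$.

Next take every $\omega_Q=1/2$, and compare the construction with the one in which $r$ is replaced by zero. The Kullback–Leibler divergence between the samples is $O(nh^{s+2\beta})$. By (A.24), the separation is again of order $h^{s+\beta-1}$. Taking $h\asymp n^{-(1+\eta')/(s+2\beta)}$ gives the third exponent.

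Finally, take $f_T=f_0$ and multiply $g_0-1/2$ by $1+n^{-1/2-\eta'}$. The divergence tends to zero, and $M$ is multiplied by the square of this factor. This gives the exponent $1/2$. □

**Proof of Theorem 3.** Let $(B,B_\perp)$ be orthogonal, with $B$ spanning $\mathcal S$. Put $a=B^\top\hat\xi$ and $a'=B_\perp^\top\hat\xi$. By Theorem 1, $[a,a]$ converges to a positive definite matrix, and $\sqrt n\,a'$ converges to a centered Gaussian element with the covariance of $B_\perp^\top\varphi(Z)$.

Project the components of $a'$ onto the span of those of $a$. This gives
$$a'=Ga+a'',\qquad [a,a'']=0,\qquad G=O_P(n^{-1/2}).$$
In this basis, $\hat M$ is congruent to $\operatorname{diag}([a,a],[a'',a''])$ through a matrix $I+O_P(n^{-1/2})$. By the min–max characterization, their ordered eigenvalues agree up to factors $1+o_P(1)$. Hence
$$\hat\Lambda_q=n|a''|^2\{1+o_P(1)\}.$$
The projection onto the span of the components of $a$ converges to $\Pi_\xi$ in operator norm. The limit of $\hat\Lambda_q$ is thus the squared norm of a Gaussian element with the covariance of (9), which is the stated weighted sum. Consistency of $\hat M$ gives divergence for $d<q$.

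In the last round, $\Delta=O_P(n^{-1/2+o(1)})$. By (A.6), the sample average of $|\hat\varphi_{B_{k_0}}-\varphi|^2$ tends to zero in probability. Lemma 1, the law of large numbers and convergence of the projections now give convergence of the sample covariance in trace norm. The sum of the absolute differences of ordered eigenvalues is at most the trace norm of the difference. This proves consistency of the weights. □
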